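# ON THE ORACLE COMPLEXITY OF THE CENTRAL PATH FOR NONLINEAR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Fix a strictly feasible linear matrix inequality in $n\ge2$ variables with bounded feasible set, and let $r$ be the largest corank of a feasible matrix. The objective is convex and differentiable, varies by at most $1$ on the feasible set, and is known only through an oracle. We prove that solving the logarithmic barrier problems with error $\mu\delta^2$, for all parameters $\mu\in[\varepsilon,1]$, takes $\Theta(n\sqrt r\,\delta^{-1}\log(1/\varepsilon))$ queries in the worst case. The constants are absolute, provided that $\delta/\sqrt r$ is below an absolute constant and $\varepsilon$ is below a threshold depending on $\delta$ and on the constraint. A deterministic first order method attains the upper bound. The lower bound holds for randomized methods which use derivatives of all orders and are given one exact central point. It persists if only the values of the barrier or of the objective along the path are requested, with errors $\delta\sqrt r$ and $\mu\delta\sqrt r$ respectively. For $\delta\le1/160$ it also persists if only the unparametrized curve is requested, within Riemannian distance $\delta$.*

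**Keywords:** Central path, convex semidefinite programming, oracle complexity, lower bounds, cutting plane methods.

## 1. INTRODUCTION

Barrier methods, as developed by Fiacco and McCormick [7], replace a constrained problem by a family of unconstrained ones, whose minimizers form the central path. Renegar [20] showed that following this curve solves linear programs in polynomial time. Nesterov and Nemirovskii [18] extended this to linear matrix inequalities of order $m$, and to objectives whose third derivative is compatible with the barrier. In that setting $O(\sqrt m\log(1/\varepsilon))$ Newton steps follow the path while the barrier parameter decreases from $1$ to $\varepsilon$.

The path exists under much weaker hypotheses. Graña Drummond, Iusem and Svaiter [10] considered an arbitrary differentiable convex objective and a strictly feasible linear matrix inequality with independent coefficients. Their main theorem says, among other things, that the whole path exists as soon as one of its points does. They also proved that the barrier and the objective are monotone along the path. Later work on this class of problems dealt with convergence, which holds for analytic data [11] and can fail for smooth data [9].

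We ask how far the results of [10] can be made effective. Given one central point, how many evaluations of the objective are needed to find the others? Are the two monotone functions easier to obtain than the path itself?

The known lower bounds do not answer these questions. Minimizing a general convex function of $n$ variables to a small accuracy $\varepsilon$ takes $\Theta(n\log(1/\varepsilon))$ queries [15, 17, 19], but this concerns one point only. The bounds of [1, 5] count the steps of path following methods on specially designed linear programs, whose data are fully known. The closest work is on regularization paths. Giesen, Laue, Müller and Swiercy [8] proved that the number of points needed to represent such a path is of the order of the inverse square root of the tolerance (see also [16]). As Dong, Grigas and Gupta [6] point out, this does not determine the number of queries, because a query made for one parameter can serve for others. They obtain upper bounds below the number of grid points when the path is smooth enough. For our problem, solving separately on a grid takes $O(n\sqrt m\log^2(1/\varepsilon))$ queries at a fixed proximity level. We know of no earlier lower bound beyond the order $n\log(1/\varepsilon)$.

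We close this gap for each individual constraint, assuming that $n\ge 2$, that the constraint is strictly feasible and that the feasible set is bounded. For objectives of oscillation at most $1$ and proximity level $\delta$, the answer is of order
$$n\sqrt r\;\delta^{-1}\log(1/\varepsilon),$$
where $r$ is the largest corank of a feasible matrix. This holds when $\delta\le10^{-7}\sqrt r$ and $\varepsilon$ is small in terms of $\delta$ and the constraint. So the rate depends on the constraint only through $n$ and $r$. In particular, the barrier parameter $m$ is not the relevant quantity. Each of the two monotone functions of [10] obeys the same lower bound, at a suitable accuracy.

Several ingredients come from elsewhere. Hiding a point of a cube behind a maximum of coordinate functions goes back to Nemirovsky and Yudin [17]. Braun, Guzmán and Pokutta [4] treat randomized methods by reduction to a guessing game, and local smoothing of hard instances is used in [13]. Independent hard instances are packed into one convex function in [2], on the fibers of a mixed-integer problem. We place them instead along a ray ending at a point of maximal corank, and the barrier forces the path to visit them. Our algorithm combines the method of centers of gravity [15, 19] with the gap test of bundle methods [14]. A reparametrization of the path lets it spend only $O(n)$ queries per grid point on average.

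Section 2 describes the model and proves the lower bound. Section 3 gives the matching algorithm. Section 4 contains some comments on the scope of the results.

## 2. THE TRACING PROBLEM AND THE LOWER BOUND

Let $F(x)=F_0+\sum_{i=1}^n x_iF_i$, where the $F_i$ are real symmetric matrices of order $m$. We deal with the problem
$$\text{(NP)}\qquad \min f(x)\quad\text{s.t.}\quad F(x)\succeq0 .$$
Put $\Omega=\{x\mid F(x)\succeq0\}$ and $\Omega^\circ=\{x\mid F(x)\succ0\}$. We write $A\bullet B=\operatorname{Tr}(AB)$, and $\|\cdot\|_F$ denotes the Frobenius norm. The following hypotheses are in force throughout.

**Assumptions**

**A.1.** $n\ge2$ and the map $F$ is injective.

**A.2.** $F(\tilde x)\succ0$ for some $\tilde x$.

**A.3.** $\Omega$ is bounded.

Let $\mathcal F$ be the class of differentiable convex functions $f:\mathbb R^n\to\mathbb R$ with $\max_\Omega f-\min_\Omega f\le1$. On $\Omega^\circ$ define
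$$\Phi(x)=-\log\det F(x),\qquad \Phi_\mu=f+\mu\Phi .$$
By [10, Th. 1], for every $\mu>0$ the function $\Phi_\mu$ has a unique minimizer $x(\mu)$, characterized by
$$\frac{\partial f}{\partial x_i}(x(\mu))=F_i\bullet Z(\mu)\quad(i=1,\dots,n),\qquad Z(\mu)=\mu F(x(\mu))^{-1}.\tag{1}$$
By [10, Prop. 2], $\Phi(x(\mu))$ is nonincreasing and $f(x(\mu))$ is nondecreasing in $\mu$.

Our bounds involve the number
$$r=\max_{x\in\Omega}\dim\ker F(x)\ \ge1 .$$
For a simple polytope described by its facets, $r=n$. For the positive semidefinite matrices of order $m$ with unit trace, or with unit diagonal, $r=m-1$.

We call $x\in\Omega^\circ$ *$\delta$-central at $\mu$* if $\Phi_\mu(x)\le\Phi_\mu(x(\mu))+\mu\delta^2$. We also use the Riemannian distance between positive definite matrices [3, Ch. 6],
$$d(x,x')=\big\|\log\big(F(x)^{-1/2}F(x')F(x)^{-1/2}\big)\big\|_F ,$$
which is a metric on $\Omega^\circ$. Replacing $F$ by $T^\top FT$, with $T$ invertible, adds a constant to $\Phi$ and changes none of these notions.

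Given $\delta>0$ and $0<\varepsilon<1$, we consider four tasks.

**T.1.** For every $\mu\in[\varepsilon,1]$, give a point which is $\delta$-central at $\mu$.

**T.2.** Give a subset of $\Omega^\circ$ whose Hausdorff distance from $\{x(\mu)\mid\varepsilon\le\mu\le1\}$, with respect to $d$, is at most $\delta$.

**T.3.** For every $\mu\in[\varepsilon,1]$, give $\Phi(x(\mu))$ with error at most $\delta\sqrt r$.

**T.4.** For every $\mu\in[\varepsilon,1]$, give $f(x(\mu))$ with error at most $\mu\delta\sqrt r$.

An algorithm knows $F$, $\delta$ and $\varepsilon$, and its computations are free. It learns about $f$ by querying an oracle at adaptively chosen points of $\mathbb R^n$, and then gives its whole answer. The *first order oracle* returns $f(x)$ and $\nabla f(x)$. An oracle is *local* if its answer at $x$ depends only on the germ of $f$ at $x$. For instance, it may return the derivatives of all orders.

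We shall often use the function $\omega(\rho)=\rho-1-\log\rho$, $\rho>0$. It satisfies
$$\omega(\rho)\ge(\sqrt\rho-1)^2,\qquad\text{and}\qquad(\log\rho)^2\le4\,\omega(\rho)\ \text{ if }\ \omega(\rho)\le\tfrac14 .\tag{2}$$
The first inequality follows from $\log\sqrt\rho\le\sqrt\rho-1$. For the second, note that $l=\log\rho>-1$, so that $\omega(\rho)\ge l^2/2+l^3/6\ge l^2/3$.

**THEOREM 1:** *Under A.1–A.3 there is a constant $C_F\ge1$, depending only on $F$, with the following property. Let*
$$0<\delta\le10^{-7}\sqrt r,\qquad 0<\varepsilon\le(\delta/C_F)^{16}.$$
*Fix one of the tasks T.1–T.4, and in the case of T.2 assume also that $\delta\le1/160$. Suppose that a randomized algorithm makes at most $N$ queries to a local oracle, and solves the task with probability at least $2/3$ for every strongly convex $f\in\mathcal F$ of class $C^\infty$. Then*
$$N\ \ge\ 10^{-9}\,\frac{n\sqrt r}{\delta}\,\log\frac1\varepsilon .\tag{3}$$
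*This remains true if the algorithm is given the exact central point $(x(\sqrt\varepsilon),Z(\sqrt\varepsilon))$.*

*Proof:* We build objectives $f_s$, depending on a hidden key $s$, and modifications $f_{s,j}$ which displace the central point at a parameter $\mu_j$. Each modification is visible only in a region whose location depends on the key. A successful algorithm must query a fixed fraction of these regions, and each costs on average a number of queries proportional to $n$.

*Step 1: parameters and coordinates.* Put
$$\theta=\frac{5000\,\delta}{\sqrt r},\qquad \alpha=72\,\theta,\qquad \beta=\frac{\alpha^2}{12}=6\alpha\theta,\qquad \xi=\frac{\theta^2}{10^4}=\frac{2500\,\delta^2}{r},\qquad\gamma=\min\{1,160\,\delta\}.$$
Thus $\theta\le5\cdot10^{-4}$, $\alpha\le0.036$, $\xi/\beta<10^{-6}$ and $\beta/\gamma\le7$. Put also
$$K=\Big\lfloor\frac{\log(1/\varepsilon)}{8\alpha}\Big\rfloor,\qquad t_j=\sqrt r\,\varepsilon^{1/4}(1-\alpha)^j,\qquad\mu_j=\frac{t_j^2}{r}\qquad(0\le j\le K).$$
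Since $1-\alpha\ge\exp(-2\alpha)$, we have $\varepsilon\le\mu_j\le\mu_0=\sqrt\varepsilon$.

The letter $C$ will denote finitely many constants depending only on $F$. As $\sqrt{t_0}\le r^{1/4}\delta^2/C_F^2$, we can choose $C_F$ so that $C\sqrt{t_0}\le\xi$ for all of them, and so that $\log(1/\varepsilon)\ge3$. Then $K\ge10$ and $K-1\ge\log(1/\varepsilon)/(10\alpha)$.

Move the origin to a feasible point of corank $r$. After a congruence, $F(0)=\operatorname{diag}(0_r,I)$ and $F(\tilde x)=\operatorname{diag}(I_r,D)$ with $D$ diagonal. Write
$$F(x)=\begin{pmatrix}P(x)&Q(x)\\Q(x)^\top&I+R(x)\end{pmatrix},\qquad t(x)=\frac{\operatorname{Tr}P(x)}r,\qquad\psi(x)=\frac{\Phi(x)}r+\log t(x),$$
where $P,Q,R$ are linear and $P$ has order $r$.

The map $x\mapsto(P(x),Q(x))$ is injective. Indeed, if it vanished at some $x\ne0$, then $R(x)\ne0$ by A.1. For a suitable real $\tau$ the matrix $I+\tau R(x)$ would be positive semidefinite and singular, and $\tau x$ would be a feasible point of corank greater than $r$.

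On $\Omega$ we have, in operator norm, $\|P\|\le rt$ and $\|Q\|^2\le\|P\|\,\|I+R\|\le Ct$. Hence $\|x\|\le C\sqrt t$. On $\Omega^\circ$, Fischer's inequality and the arithmetic-geometric mean inequality give $\det F\le\det P\,\det(I+R)\le t^r\exp(\operatorname{Tr}R)$. Therefore
$$\psi\ge-C\sqrt t\quad\text{on }\Omega^\circ.\tag{4}$$

Choose $b\ne0$ with $t(b)=0$, and define
$$w=1,\ \ E=\begin{pmatrix}P(b)&0\\0&0\end{pmatrix}\ \text{ if }P(b)\ne0;\qquad w=\tfrac12,\ \ E=\begin{pmatrix}0&Q(b)\\Q(b)^\top&0\end{pmatrix}\ \text{ otherwise.}$$
Then $E\neq0$ and $\operatorname{Tr}E=0$. Scale $b$ so that $\|E\|_F=1$. The function $z(x)=E\bullet F(x)$ is linear, with $z(b)=1$ and $z(\tilde x)=0$, while $t(\tilde x)=1$. Taking a basis $b_1,\dots,b_{n-2}$ of $\ker t\cap\ker z$, we obtain coordinates
$$x=t\,\tilde x+z\,b+\textstyle\sum_i y_ib_i .$$
If $n=2$, the vector $y$ and all terms containing it are absent.

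For each $j$ introduce the scaled coordinates and the box
$$u_j=\frac t{t_j}-1,\quad\zeta_j=\frac z{\gamma t_j^{w}},\quad\eta_j=\frac y{t_j^{3/2}},\qquad \mathcal B_j=\Big\{|u_j|\le\frac\alpha4,\ |\zeta_j|\le\frac14,\ \|\eta_j\|_\infty\le\frac32\Big\}.$$
Let $W_j(x)=D_jF(x)D_j$, where $D_j=\operatorname{diag}(t_j^{-1/2}I_r,I)$, and let $E_0=\operatorname{diag}(I_r,0)$. For all $x$,
$$E_0\bullet W_j=r(1+u_j),\qquad E\bullet W_j=\gamma\zeta_j .\tag{5}$$

Expanding $F$ in our coordinates gives, on $\mathcal B_j$,
$$\|W_j-(I+u_jE_0+\gamma\zeta_jE)\|\le C\sqrt{t_j}.$$
In particular $\frac12I\preceq W_j\preceq2I$ on $\mathcal B_j$, so $\mathcal B_j\subset\Omega^\circ$. Moreover $\psi=\log(1+u_j)-r^{-1}\log\det W_j$, and
$$\det(I+u_jE_0+\gamma\zeta_jE)=(1+u_j)^r\det\big(I+(1+u_j)^{-w}\gamma\zeta_jE\big).$$
Since $\operatorname{Tr}E=0$ and $-\log(1+a)\le-a+a^2$ for $|a|\le\frac12$, we get $\psi\le2\gamma^2\zeta_j^2/r+C\sqrt{t_j}$ on $\mathcal B_j$. Together with (4), this yields
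$$\psi\ge-\xi\sqrt{1+u_j}\ \text{ on }\Omega^\circ,\qquad\psi\le2\xi\ \text{ on }\mathcal B_j\cap\{|\zeta_j|\le\tfrac16\}.\tag{6}$$

*Step 2: the objectives.* Let $M=2K\max\{1,n-2\}$ and $S=\{-1+2k/M\mid k=1,\dots,M\}$. A *key* is a sequence $s=(s_1,\dots,s_K)$ with $s_j\in S^{n-2}$. We set $s_0=0$ and define
$$\ell_j=t_jt-\tfrac12t_j^2=t_j^2\big(\tfrac12+u_j\big),$$
$$g_j=\ell_j+\beta t_j^2\big(|\zeta_j|+\|\eta_j-s_j\|_\infty\big),\qquad q_j=\ell_j+\tfrac15\beta t_j^2\big(1+u_j/\alpha-\zeta_j\big),$$
$$G_s=\max_{0\le k\le K}g_k,\qquad G_{s,j}=\max\{G_s,q_j\}\quad(2\le j\le K).$$
These convex functions have Lipschitz constant at most $C\sqrt{t_0}$. By the choice of $C_F$, they are $1$-Lipschitz and vary by at most $1/2$ on $\Omega$.

Let $\sigma=\xi t_K^2/M$. Convolve $G_s$ and $G_{s,j}$ with one fixed $C^\infty$ probability density supported in the ball of radius $\sigma/4$. Then add $\kappa\|x\|^2$, where $\kappa>0$ is fixed and $\kappa\|x\|^2\le\sigma/2$ on $\Omega$. Call the results $f_s$ and $f_{s,j}$. They are strongly convex $C^\infty$ members of $\mathcal F$, and
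$$|f_s-G_s|\le\xi t_K^2,\qquad|f_{s,j}-G_{s,j}|\le\xi t_K^2\qquad\text{on }\Omega.\tag{7}$$

In a maximum of $1$-Lipschitz functions, a term which at $x$ is more than $\sigma$ below the maximum stays below it on the ball of radius $\sigma/2$ about $x$. Deleting such a term does not change the germ at $x$ of the smoothed function. We refer to this fact as *locality*.

We claim that
$$g_k<g_j-\sigma\quad\text{on }\mathcal B_j,\text{ for all }k\ne j.\tag{8}$$
Let $\tau=\max\{t_j,t_k\}$. On $\mathcal B_j$ we have $|t_j-t_k|\ge\alpha\tau\ge4|t-t_j|$, so
$$\ell_j-\ell_k=\tfrac12(t_j-t_k)^2+(t_j-t_k)(t-t_j)\ge\tfrac14\alpha^2\tau^2=3\beta\tau^2 .$$
On the other hand,
$$g_k-\ell_k\le\beta t_k^2\Big(\tfrac14(t_j/t_k)^w+\tfrac32(t_j/t_k)^{3/2}+1\Big)\le\tfrac{11}4\beta\tau^2 .$$
Since $g_j\ge\ell_j$ and $\beta\tau^2/4>\sigma$, (8) follows.

*Step 3: the $\delta$-central points at $\mu_j$.* Fix $j$ and drop it from $u_j,\zeta_j,\eta_j$. Let $(f,G,\vartheta)$ be either $(f_s,G_s,0)$ or, if $j\ge2$, $(f_{s,j},G_{s,j},\theta)$. Write $G=\ell_j+t_j^2h$. Then $h\ge\vartheta(\alpha+u)$ everywhere. This is clear in the first case, and in the second
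$$h\ \ge\ \tfrac16\,\beta\zeta+\tfrac56\cdot\tfrac15\,\beta(1+u/\alpha-\zeta)=\tfrac16\beta(1+u/\alpha)=\theta(\alpha+u).$$
Using $\omega(1+u)+\vartheta u=\omega((1+\vartheta)(1+u))-\omega(1+\vartheta)$, we see that $(G+\mu_j\Phi)/t_j^2$ differs by a constant from
$$\omega\big((1+\vartheta)(1+u)\big)+\big[h-\vartheta(\alpha+u)\big]+\psi .\tag{9}$$

Consider the point with $1+u=1/(1+\vartheta)$, $\zeta=\vartheta(\alpha+u)/\beta\in[0,\frac16]$ and $\eta=s_j$. It lies in $\mathcal B_j$. There the first two terms of (9) vanish, by (8) and the definition of $q_j$, and the third is at most $2\xi$.

Now let $x$ be $\delta$-central at $\mu_j$ for $f$. By (7) and $\mu_j\delta^2/t_j^2\le\xi$, the value of (9) at $x$ is at most $5\xi$. If $1+u\ge4$, then (2) and (6) would make this value at least $(\frac12-\xi)\sqrt{1+u}>5\xi$. So $1+u<4$ and $\psi\ge-2\xi$, and each of the first two terms of (9) is at most $7\xi$. By (2), $|(1+\vartheta)(1+u)-1|\le0.06\,\theta$. We conclude that at $x$
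$$|u+\vartheta|\le\theta/10,\qquad0\le h-\vartheta(\alpha+u)\le7\xi,\qquad-2\xi\le\psi\le5\xi .\tag{10}$$

*Step 4: no answer is correct for both $f_s$ and $f_{s,j}$.* Let $x$ and $x'$ be $\delta$-central at $\mu_j$ for $f_s$ and $f_{s,j}$ respectively. Primes denote values at $x'$. By (10), $u-u'\ge0.8\,\theta$. Thus $x\ne x'$, which settles T.1.

Take now for $x$ and $x'$ the exact central points. By (7) and (10),
$$\frac{\Phi(x')-\Phi(x)}r=\psi'-\psi+\log\frac{1+u}{1+u'}\ge-7\xi+\frac{0.8\,\theta}{1+u}\ge\frac\theta2,$$
$$\frac{f_s(x)-f_{s,j}(x')}{t_j^2}\ge u-u'+h-h'-2\xi\ge0.8\,\theta-\alpha\theta-9\xi\ge\frac\theta2 .$$
So the barrier values differ by at least $2500\,\delta\sqrt r$, and the objective values by at least $2500\,\mu_j\delta\sqrt r$. This settles T.3 and T.4.

For T.2 we have $\gamma=160\,\delta$. By (10), both $|\zeta'|+\|\eta'-s_j\|_\infty$ and $\frac15(1+u'/\alpha-\zeta')$ are at most $\frac16(1+u'/\alpha)+7\xi/\beta$. Since $-1.1/72\le u'/\alpha\le0$, it follows that $x'\in\mathcal B_j$ and $\zeta'\ge0.15$.

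Let now $x$ be any point with $d(x,x')\le3\delta$. We show that it is not on the central path of $f_s$. Since $W_j(x')\preceq2I$,
$$\|W_j(x)-W_j(x')\|_F\le2\big(\exp(3\delta)-1\big)\le8\delta .$$
By (5), $|u-u'|\le8\delta/\sqrt r\le\theta$ and $|\zeta-\zeta'|\le1/20$. So $|u|\le3\theta$ and $\zeta\ge1/10$. Let $x''\in\mathcal B_j$ have scaled coordinates $(u+5\xi,\,0,\,s_j)$. By (6), (7) and (8),
$$\frac{\Phi(x'')-\Phi(x)}r\le4\xi-\frac{5\xi}{1+4\theta}<0,\qquad\frac{f_s(x'')-f_s(x)}{t_j^2}\le7\xi-\frac\beta{10}<0 .$$
Hence $x$ minimizes $f_s+\mu\Phi$ for no $\mu>0$. The two arcs in T.2 are therefore at Hausdorff distance at least $3\delta$, which settles T.2.

*Step 5: where the modification is visible.* For $2\le j\le K$ let
$$V_j(s)=\{x\in\mathbb R^n\mid q_j(x)\ge G_s(x)-\sigma\}.$$
By locality, $f_s$ and $f_{s,j}$ have the same germ at every point outside $V_j(s)$. We claim that
$$-1.05\,\alpha\le u_j<\alpha\quad\text{and}\quad\|\eta_j-s_j\|_\infty\le0.41\qquad\text{on }V_j(s).\tag{11}$$
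The inequality $q_j\ge g_j-\sigma$ gives
$$0\le\|\eta_j-s_j\|_\infty\le\tfrac15(1+u_j/\alpha)+\tfrac1{100},$$
so it suffices to exclude $u_j\ge\alpha$. In that case, with $\alpha'=\alpha/(1-\alpha)\le10\alpha/9$,
$$\ell_{j-1}-\ell_j=t_j^2\alpha'(u_j-\alpha'/2)\ge\tfrac49t_j^2\alpha u_j,$$
$$g_{j-1}-\ell_{j-1}\ge\beta t_j^2|\zeta_j|,\qquad q_j-\ell_j\le\beta t_j^2|\zeta_j|+\tfrac1{30}t_j^2\alpha u_j .$$
Then $g_{j-1}-q_j\ge0.4\,\alpha^2t_j^2>\sigma$, so the point is not in $V_j(s)$. This proves (11).

Since $(1-1.05\alpha)(1-\alpha)^{-3}>1+\alpha$, it follows from (11) that a point belongs to $V_j(s)$ for at most three indices $j$.

Consider next the central point at $\mu_0=\sqrt\varepsilon$ of one function $f_s$. By (10) it lies in $\mathcal B_0$ and has $|u_0|\le\theta/10$. Hence it has $u_j>\alpha$ for all $j\ge2$. By (8), (11) and locality, all our objectives, for all keys, have the same germ at this point. By (1) it is the central point at $\sqrt\varepsilon$ of every one of them. Giving it to the algorithm therefore conveys no information.

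*Step 6: counting the queries.* Run the algorithm on $f_s$ and on $f_{s,j}$ with the same random seed. Both answers are correct with probability at least $1/3$, and then they differ, by Step 4. The two runs coincide unless the run on $f_s$ queries a point of $V_j(s)$. Let $H$ be the number of indices $j$ for which the run on $f_s$ queries $V_j(s)$. We have shown that
$$\mathbb E\,H\ge(K-1)/3\qquad\text{for every key }s.\tag{12}$$
As $H\le3N$, we get $N\ge(K-1)/9$.

Suppose now that $n\ge3$. Fix the seed and choose $s$ uniformly at random. We shall prove that
$$(n-2)\,\mathbb E\,H\le8N.\tag{13}$$
For $1\le j\le K$, $1\le i\le n-2$ and $a\in S$, put
$$p_{j,i,a}=\ell_j+\beta t_j^2\big(|\zeta_j|+|\eta_{j,i}-a|\big).$$
Then $G_s$ is the maximum of $g_0$ and of the $M/2$ functions $p_{j,i,a}$ with $a=s_{j,i}$, all of which are $1$-Lipschitz.

We simulate the oracle by questions of the form "is $s_{j,i}=a$?". Given a query $x$, list all triples $(j,i,a)$ by decreasing value of $p_{j,i,a}(x)$, breaking ties by a fixed rule. Ask the questions in this order until the first positive answer, which occurs at some value $p^*$. Then continue as long as the value is at least $p^*-\sigma$. The answers determine $G_s(x)$ and, by locality, the germ of $f_s$ at $x$. We count only those questions whose answer does not follow from earlier answers.

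Given all the answers so far, $s$ is uniformly distributed on a product of sets $S_{j,i}\subset S$. A counted question thus receives a positive answer with probability $1/|S_{j,i}|\ge1/M$. So the expected number of counted questions up to the first positive answer is at most $M$. Since $\sigma/(\beta t_j^2)<2/M$, each pair $(j,i)$ has at most two values $a$ with $p^*-\sigma\le p_{j,i,a}(x)\le p^*$. So at most $M$ further questions are asked. The whole run uses at most $2MN$ counted questions in expectation.

Consider the quantity
$$\Pi=\sum_{j,i}\min\big\{1,\ 2-2|S_{j,i}|/M\big\},$$
which is initially $0$. A counted question about $(j,i)$ does not change $\Pi$ if $|S_{j,i}|\le M/2$. Otherwise a negative answer adds at most $2/M$, and a positive answer, which has probability less than $2/M$, adds at most $1$. At the end of the run, therefore, $\mathbb E\,\Pi\le(4/M)\cdot2MN=8N$.

Suppose that a query $x$ lies in $V_j(s)$. Every key $s'$ compatible with the answers has $G_{s'}(x)=G_s(x)$, so $x\in V_j(s')$. By (11), each of the $n-2$ sets $S_{j,i}$ then lies in an interval of length $0.82$, and has at most $0.41M+1\le M/2$ elements. Thus $(n-2)H\le\Pi$ at the end of the run, which proves (13).

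Averaging (12) over the keys and (13) over the seeds gives $N\ge(n-2)(K-1)/24$. So for every $n\ge2$,
$$N\ge\frac{n(K-1)}{72}\ge\frac{n\log(1/\varepsilon)}{720\,\alpha}.$$
Since $\alpha=360000\,\delta/\sqrt r$, this implies (3). $\square$

## 3. COMPUTATION OF THE CENTRAL PATH

We now construct an algorithm which matches (3). The notation introduced inside the proof of Theorem 1 is no longer in use. Let $x^\circ$ be the minimizer of $\Phi$. After a congruence, $F(x^\circ)=I$, so that $\Phi\ge0$. Our first proposition shows that the growth of the barrier along the path is governed by $r$.

**PROPOSITION 2:** *There is $\varepsilon_F\in(0,1/(3m)]$, depending only on $F$, such that $\Phi(x(\varepsilon))\le2r\log(1/\varepsilon)$ for all $f\in\mathcal F$ and $0<\varepsilon\le\varepsilon_F$.*

*Proof:* Let $\varepsilon\le1/(3m)$ and $x=x(\varepsilon)$. By convexity and (1),
$$1\ge f(x^\circ)-f(x)\ge\varepsilon\big(\operatorname{Tr}F(x)^{-1}-m\big).$$
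So all eigenvalues of $F(x)$ are at least $\varepsilon/2$. By the definition of $r$ and compactness, the $m-r$ largest eigenvalues of $F$ are bounded below on $\Omega$ by some $a>0$. Hence $\Phi(x)\le r\log(2/\varepsilon)+(m-r)\log(1/a)$, and the result follows. $\square$

Fix $0<\delta\le\sqrt r$ and $0<\varepsilon\le\varepsilon_F$, and put
$$\alpha=\frac\delta{4\sqrt r}\le\frac14,\qquad K=\Big\lceil\frac3\alpha\log\frac1\varepsilon\Big\rceil,\qquad\lambda_k=(1-\alpha)^k,$$
$$B=\exp(\Phi/r),\qquad\Psi_k=f+\lambda_krB\qquad(0\le k\le K).$$
The function $B\ge1$ is strictly convex and tends to infinity at the boundary of $\Omega$. So $\Psi_k$ has a unique minimizer $x^k$. Differentiating, we find that $x^k=x(\mu_k)$ with $\mu_k=\lambda_kB(x^k)$.

By the monotonicity of the barrier, $\mu/B(x(\mu))$ is strictly increasing in $\mu$. Hence the $\mu_k$ decrease. We have $\mu_0\ge1$. We also have $\mu_K\le\varepsilon$, because $\lambda_K\le\varepsilon^3\le\varepsilon/B(x(\varepsilon))$ by Proposition 2. Finally, the ratios $\mu_{k+1}/\mu_k$ and $B(x^k)/B(x^{k+1})$ are at most $1$ and have product $1-\alpha$. Therefore
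$$\mu_{k+1}\ge(1-\alpha)\mu_k,\qquad\Phi(x^{k+1})-\Phi(x^k)\le-r\log(1-\alpha)\le2\alpha r .\tag{14}$$
Thus this grid controls the change of the parameter and of the barrier at once. For $x\in\Omega^\circ$ we also have the identity
$$\Psi_k(x)-\Psi_k(x^k)=\big[\Phi_{\mu_k}(x)-\Phi_{\mu_k}(x^k)\big]+r\mu_k\,\omega\big(B(x)/B(x^k)\big),\tag{15}$$
in which both terms on the right are nonnegative.

The algorithm uses the first order oracle. It queries $x^\circ$ and then performs stages $k=0,\dots,K$. At any moment of stage $k$, let $\hat f\le f$ be the maximum of the linearizations of $f$ at all points queried so far, in this stage or earlier. Let $v$ be a queried point with the smallest value of $\Psi_k$, and put
$$\hat\Psi=\hat f+\lambda_krB,\qquad L=\min\hat\Psi,\qquad U=\Psi_k(v)=\hat\Psi(v),\qquad\Gamma(a)=\{x\in\Omega^\circ\mid\hat\Psi(x)\le U+a\}.$$

**Stage $k$.** *If $U-L\le\alpha^2\lambda_krB(v)$, end the stage. Otherwise query the center of gravity of $\Gamma(0)$, update $\hat f$ and $v$, and repeat.*

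**Answer.** *For each $\mu\in[\varepsilon,1]$, return a queried point with the smallest value of $\Phi_\mu$.*

The analysis uses the numbers $a_k=\alpha^2r\mu_k$, which the algorithm does not need to know. The next lemma compares them with the stopping test.

**LEMMA 3:** *At any moment of stage $k$ the following hold.*

*(a) If the test succeeds, then $B(v)\le2B(x^k)$ and $U-L\le2a_k$.*

*(b) If the test fails, then $U-L\ge a_k/2$.*

*(c) For all $x\in\Omega^\circ$, $\ \lambda_kr\big(\sqrt{B(x)}-\sqrt{B(v)}\big)^2\le\hat\Psi(x)+U-2L$.*

*Proof:* Let $\rho=B(v)/B(x^k)$. The test reads $U-L\le\rho a_k$. Since $L\le\Psi_k(x^k)$, (2) and (15) give $U-L\ge r\mu_k(\sqrt\rho-1)^2$.

If the test succeeds, then $|\sqrt\rho-1|\le\alpha\sqrt\rho$. So $\rho\le16/9$, which gives (a). Statement (b) is clear when $\rho\ge1/2$. When $\rho<1/2$, it follows from $(\sqrt\rho-1)^2>1/16\ge\alpha^2$.

For (c), the convexity of $\hat f$ and of $\log B$ gives
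$$2L\le2\hat\Psi\Big(\frac{x+v}2\Big)\le\hat f(x)+\hat f(v)+2\lambda_kr\sqrt{B(x)B(v)},$$
which is the stated inequality. $\square$

To count the queries we use Grünbaum's theorem [12]: a closed halfspace whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume.

**PROPOSITION 4:** *The algorithm stops after $O(nK)$ queries, with an absolute constant.*

*Proof:* During stage $k$ let $Y=\operatorname{vol}\Gamma(a_k)$. The sets $\Gamma(a)$ shrink during a stage. Moreover $\Gamma(a_k)$ always contains $\{\Psi_k\le\Psi_k(x^k)+a_k\}$, which has positive volume.

Consider first one stage. After a query at $c$ we have $U\le\Psi_k(c)$ and $\hat\Psi(x)\ge\Psi_k(c)+\nabla\Psi_k(c)^\top(x-c)$. If $\nabla\Psi_k(c)=0$, the stage ends. Otherwise $\operatorname{vol}\Gamma(0)$ is multiplied by at most $1-1/e$. Whenever the test fails, Lemma 3(b) shows that the homothety of ratio $1/3$ centered at the minimizer of $\hat\Psi$ maps $\Gamma(a_k)$ into $\Gamma(0)$. So, just before the $q$-th query of the stage,
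$$Y\le3^n(1-1/e)^{q-1}\,Y_{\rm start}.\tag{16}$$
Hence the stage is finite. If it makes $q$ queries in all, then (16) holds at its end as well, also when $q=0$.

Consider next the passage from stage $k$ to stage $k+1$. Let $\hat\Psi,U,L,v,\Gamma$ refer to the end of stage $k$, and put $b=\sqrt{\lambda_krB}$. Let $x$ belong to the set which defines $Y$ at the start of stage $k+1$. As $a_{k+1}\le a_k$,
$$\hat\Psi(x)-\alpha b(x)^2\le U-\alpha b(v)^2+a_k .$$
Write $A=\hat\Psi(x)-U$ and $\Delta=b(x)-b(v)$. By Lemma 3, $\alpha^2b(v)^2\le2a_k$ and $\Delta^2\le A+4a_k$. Therefore
$$A\le a_k+\alpha\Delta^2+2\alpha b(v)\Delta\le a_k+\tfrac12\Delta^2+4\alpha^2b(v)^2\le11a_k+\tfrac12A .$$
So $x\in\Gamma(22a_k)$. The homothety of ratio $1/22$ centered at $v$ maps this set into $\Gamma(a_k)$. Thus the passage multiplies $Y$ by at most $22^n$.

If $N$ is the total number of queries, we obtain
$$Y_{\rm final}\le66^{\,n(K+1)}(1-1/e)^{N-K-2}\operatorname{vol}\Omega .\tag{17}$$

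For a lower bound on $Y_{\rm final}$, let $\nu=\alpha^2\lambda_K/(3m)$ and $x\in(1-\nu)x^K+\nu\Omega$. Then $f(x)\le f(x^K)+\nu$ and $F(x)\succeq(1-\nu)F(x^K)$. Since $\lambda_K\le\mu_K\le1$,
$$\Psi_K(x)-\Psi_K(x^K)\le\nu+r\mu_K\big((1-\nu)^{-m/r}-1\big)\le\nu+2m\nu\le a_K .$$
Hence $Y_{\rm final}\ge\nu^n\operatorname{vol}\Omega$. As $K\ge3\alpha^{-1}\log(3m)$, we have $\log(1/\nu)\le2K$. Comparison with (17) gives $N=O(nK)$. $\square$

It remains to check the answer.

**PROPOSITION 5:** *For every $\mu\in[\varepsilon,1]$, the point returned by the algorithm is $\delta$-central at $\mu$.*

*Proof:* Choose $k$ with $\mu_{k+1}\le\mu\le\mu_k$, and let $v$ be the point at the end of stage $k$. It suffices to show that $v$ is $\delta$-central at $\mu$.

By Lemma 3(a), both terms on the right of (15) are at most $2a_k$ for $x=v$. The first gives $\Phi_{\mu_k}(v)-\Phi_{\mu_k}(x(\mu))\le2a_k$. The second, with (2), gives $|\Phi(v)-\Phi(x^k)|\le3\alpha r$. By monotonicity and (14), $\Phi(x(\mu))-\Phi(v)\le5\alpha r$. Since $0\le\mu_k-\mu\le\alpha\mu_k$,
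$$\Phi_\mu(v)-\Phi_\mu(x(\mu))=\Phi_{\mu_k}(v)-\Phi_{\mu_k}(x(\mu))+(\mu_k-\mu)\big(\Phi(x(\mu))-\Phi(v)\big)\le7a_k .$$
Finally, $7a_k\le\frac{28}3\alpha^2r\mu\le\mu\delta^2$. $\square$

We can now compare the two bounds.

**THEOREM 6:** *Assume A.1–A.3, $0<\delta\le\sqrt r$ and $0<\varepsilon\le\varepsilon_F$. Deterministic algorithms with the first order oracle solve, for every $f\in\mathcal F$,*

*(a) task T.1, and task T.2 if $\delta\le1$, with $O(n\sqrt r\,\delta^{-1}\log(1/\varepsilon))$ queries;*

*(b) tasks T.3 and T.4 with $O(n\sqrt m\,\delta^{-1}\log(1/\varepsilon))$ queries.*

*The constants are absolute. Hence, when the hypotheses of Theorem 1 also hold, the bound (3) is sharp up to an absolute constant for T.1 and T.2, and up to a factor $O(\sqrt{m/r})$ for T.3 and T.4.*

*Proof:* The statement on T.1 follows from Propositions 4 and 5.

Let $x$ be $\delta'$-central at $\mu$, and let $\rho_1,\dots,\rho_m$ be the eigenvalues of $F(x(\mu))^{-1}F(x)$. By convexity of $f$ and (1),
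$$\mu\sum_i\omega(\rho_i)\le\Phi_\mu(x)-\Phi_\mu(x(\mu))\le\mu\delta'^2 .$$
If $\delta'\le1/2$, then (2) gives $d(x,x(\mu))\le2\delta'$. So solving T.1 with $\delta'=\delta/2$ solves T.2.

If $\delta'\le\sqrt m/2$, let $\bar\rho$ be the geometric mean of the $\rho_i$. The arithmetic-geometric mean inequality gives $\omega(\bar\rho)\le\delta'^2/m\le1/4$. By (2),
$$|\Phi(x)-\Phi(x(\mu))|=m|\log\bar\rho|\le2\delta'\sqrt m .$$
Consequently $|f(x)-f(x(\mu))|\le\mu\delta'^2+2\mu\delta'\sqrt m\le3\mu\delta'\sqrt m$. The algorithm returns queried points, at which $f$ is known. So running it with $\delta'=\frac13\delta\sqrt{r/m}$ solves T.3 and T.4. $\square$

## 4. FINAL REMARKS

1. One central point is much cheaper than the path. Fix $\mu\in[\varepsilon,1]$ and put $\nu=\varepsilon\delta^2/(3m)$. As in the proof of Proposition 4, all points of $(1-\nu)x(\mu)+\nu\Omega$ are $\delta$-central at $\mu$. So the method of centers of gravity finds a $\delta$-central point with $O(n\log(1/\nu))$ queries. This is $O(n\log(1/\varepsilon))$ in the range where Theorems 1 and 6 both apply. For example, on the positive semidefinite matrices of order $m$ with unit trace, one point costs $O(m^2\log(1/\varepsilon))$ queries, while the path costs $\Theta(m^{5/2}\delta^{-1}\log(1/\varepsilon))$.

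2. Bounds on finitely many derivatives do not change the order of the lower bound. Fix $p\ge1$, and carry out the construction of Theorem 1 with $\varepsilon'=\varepsilon^{1/(2p)}$ in place of $\varepsilon$, using a rescaled copy of one fixed smoothing kernel. For small $\varepsilon'$ we have $\sigma\ge\varepsilon'^2$. The derivatives of orders $1,\dots,p$ of the objectives are then $O(\varepsilon'^{\,2-2p})$ on $\Omega$. Multiplying the objectives by $\varepsilon'^{\,2p-1}$ makes these derivatives at most $1$ in norm. It multiplies the $\mu_j$ by the same factor, which leaves them in $[\varepsilon,1]$. So (3), divided by $2p$, holds for this smaller class once $\varepsilon$ is small in terms of $F$, $\delta$ and $p$.

3. Our results count queries only. The algorithm of Section 3 uses exact centers of gravity, and we make no claim about its arithmetic cost. Theorem 1 concerns the general convex objectives of [10], and does not apply to linear objectives or to those compatible with the barrier in the sense of [18]. We have not optimized the numerical constants. The exact complexity of T.3 and T.4 when $r$ is much smaller than $m$ is not determined here.
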